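# Strong Stabilizability Sets the Price of Learning to Control in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest worst-case state deviation that a causal controller can guarantee for a fully actuated linear system of dimension $d$ with bounded adversarial disturbances, when the state matrix and the input matrix are both unknown. The uncertainty is a spectral-norm version of a compact convex set $\mathcal P$ of scalar systems $(a,b)$ with $b>0$. Let $\lambda=\min_k\max_{\mathcal P}|a+bk|$ be the stability margin introduced by Ho, Matni and Doyle. We prove that a static gain is exactly minimax optimal among deterministic causal controllers for the first $d-2$ steps. The infinite-horizon value is therefore bounded in $d$ if and only if $\lambda<1$, and randomization does not move this threshold. For $\lambda\ge1$ and deterministic controllers, the value is $\lambda^{d+o(d)}$ whenever $\lambda\beta\le1$, where $\beta<1$ is the relative uncertainty in $b$. When $\lambda\beta>1$, we determine the base of the exponential only up to the factor $\min\{\lambda\beta,\,1+b_{\max}/b_{\min}\}$. The second term comes from an excitation scheme that finds a stabilizing controller in $d+o(d)$ steps, although identifying both matrices takes $2d$.

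## I. Introduction

An adaptive controller is judged by how far the state travels before enough has been learned. Ho, Matni and Doyle [1] posed this as a min-max problem for a scalar system with bounded disturbances and a convex set $\mathcal P$ of parameters $(a,b)$. They called $\mathcal P$ *strongly stabilizable* if $\lambda(\mathcal P)<1$, computed the value $V_{RSF}$ of the best static gain, and used it as an upper bound that adaptation improves. For other sets they gave a controller that learns from two consecutive large states. They left open the vector-valued problem and the use of injected excitation.

Ho [2] recently solved the scalar problem with known input gain: for $|a|\le\Delta$ and unit disturbances, the value from rest is $1+\Delta$. That paper also leaves higher dimensions open. For vector systems, Chen and Hazan [3] proved that a cost exponential in the dimension is unavoidable on a sufficiently uncertain family. Chen, Ghai, Hazan and Megretski [4] obtained an $\ell_2$-gain of $(Md/L)^{O(d)}$ for fully actuated systems, where $M$ bounds both matrices and $L$ is a lower bound on the singular values of the input matrix. Talebi et al. [5] bounded learning transients for a known input matrix without disturbances, and [6] gives general guarantees through consistent model chasing. These works do not determine how much joint uncertainty causes exponential growth, or the base of the exponential.

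We show that the scalar margin $\lambda$ governs both questions. Let $V_d$ be the minimax state deviation over deterministic controllers, for the $d$-dimensional spectral-norm versions of $\mathcal P$ defined in Section II. Then:

1. For $d-2$ steps, no controller improves on the static gain of [1]. If $\lambda<1$, then $V_d\to V_{RSF}$. If $\lambda\ge1$, then $V_d\to\infty$.
2. If $\lambda\ge1$, then
$$\lambda\le\liminf_{d\to\infty}V_d^{1/d}\le\limsup_{d\to\infty}V_d^{1/d}\le\lambda\,\min\{\max(1,\lambda\beta),\,1+\kappa\},\tag{1}$$
where $\kappa=b_{\max}/b_{\min}$ and $\beta=(\kappa-1)/(\kappa+1)$.

In dimension one, strong stabilizability is only a sufficient condition for a finite value. In high dimensions it is the exact boundary between bounded and growing transients. Bound (1) also shows that the two learning steps of [1] need not be paid in every dimension. For fixed $\kappa>1$, the scalar problem can cost order $\lambda^2$, whereas the cost per dimension of a large system has order $\lambda$.

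Results in which nonlinear control cannot beat linear control are classical for time-varying perturbations [7]. Here the perturbation is constant and can be learned, but only at the cost (1).

The proofs use several known ideas. The lower bound is a resisting oracle in the sense of Nemirovski [8], a method applied to control in [3]. Our oracle handles an uncertain input matrix, spends one dimension per step and loses no constant. Random frames are a standard way to treat randomized algorithms [9]. Our test for unfamiliar data follows [10], and geometrically growing probes appear in [3], [4]. That stabilization can require less data than identification is a theme of [11].

Section II defines the problem, and Section III proves that static feedback is optimal for $d-2$ steps. Sections IV and V construct the two controllers behind (1). Section VI gives examples and Section VII concludes.

## II. System and Problem Definition

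### A. System Dynamics

We consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad |w_t|\le\eta,\qquad (A,B)\in\mathcal P_d,\tag{2}$$
with $x_t,u_t\in\mathbb R^d$, constant unknown matrices $A,B$, and known $\eta>0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

### B. Uncertainty Sets

Let $\mathcal P\subset\mathbb R\times(0,\infty)$ be compact and convex. A convex set with $b\ne0$, as assumed in [1], has this form after possibly changing the sign of $u$. Put
$$\lambda=\min_k\max_{(a,b)\in\mathcal P}|a+bk|,\qquad \kappa=\frac{b_{\max}}{b_{\min}},\qquad \beta=\frac{\kappa-1}{\kappa+1},$$
and let $k_0$ attain the minimum.

**Definition II.1.** A set $\mathcal P_d$ of pairs of real $d\times d$ matrices is a *lift* of $\mathcal P$ if the following hold.

- **(L1)** For all $(A,B)\in\mathcal P_d$ and all real $c_0,c_1,c_2$,
$$\|c_0I+c_1A+c_2B\|\le\max_{\mathcal P}|c_0+c_1a+c_2b|.$$
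- **(L2)** For all $(a',b'),(a'',b'')\in\mathcal P$ and all $\|\Theta\|\le1$, it contains the pair
$$A=\tfrac{a'+a''}2I+\tfrac{a'-a''}2\Theta,\qquad B=\tfrac{b'+b''}2I+\tfrac{b'-b''}2\Theta .$$

The pairs in (L2) satisfy (L1) by the triangle inequality, so lifts always exist. For $d=1$ the only lift is $\mathcal P$ itself. The main example is the lift of a box,
$$\|A-a_0I\|\le\Delta_a,\qquad\|B-b_0I\|\le\Delta_b<b_0.\tag{3}$$
All results below hold for every lift.

The substitution $u_t=k_0x_t+2v_t/(b_{\min}+b_{\max})$ and (L1) put (2) in the form
$$x_{t+1}=Fx_t+Gv_t+w_t,\qquad\|F\|\le\lambda,\qquad\|G-I\|\le\beta.\tag{4}$$
Our upper bounds use only (4).

### C. Problem Statement

Given $x_0$, define
$$V_d^N=\inf_{u}\ \sup_{(A,B)\in\mathcal P_d}\ \sup_{|w_t|\le\eta}\ \sup_{1\le t\le N}|x_t|,\qquad V_d=V_d^\infty .$$
The infimum is over all deterministic causal controllers $u_t(x_0,\dots,x_t)$. In limits over $d$, we hold $\mathcal P$, $\eta$ and $|x_0|$ fixed.

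## III. Optimality of Robust Static State-Feedback

By (4), the controller $u_t=k_0x_t$ guarantees
$$|x_t|\le\gamma_t:=\lambda^t|x_0|+\eta\sum_{j=0}^{t-1}\lambda^j.$$
This is the scalar bound of [1]. We show that it cannot be improved before time $d-1$.

**Lemma III.1.** There are $s\in(-1,1)$ and $\bar b>0$ such that, with $v_t=\bar b(u_t-k_0x_t)$, the set $\mathcal P_d$ contains the system
$$x_{t+1}=v_t+\Theta(\lambda x_t+sv_t)+w_t\tag{5}$$
for every $\|\Theta\|\le1$.

*Proof.* The function $a+bk_0$ attains both $\lambda$ and $-\lambda$ on $\mathcal P$. Otherwise, since $b\ge b_{\min}>0$, a small change of $k_0$ would reduce its maximal modulus. Let $(a',b')$ and $(a'',b'')$ attain these two values. The pair in (L2) satisfies $A+k_0B=\lambda\Theta$ and $B=\bar b(I+s\Theta)$, where $\bar b=(b'+b'')/2$ and $s=(b'-b'')/(b'+b'')$. ∎

**Theorem III.2 (Exact finite-horizon value).** For every deterministic causal controller, there are a pair in $\mathcal P_d$ and an admissible disturbance such that $|x_t|\ge\gamma_t$ for all $t\le d-2$. Hence
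$$V_d^N=\max_{1\le t\le N}\gamma_t\qquad(1\le N\le d-2),$$
and the static gain $k_0$ attains this value.

*Proof.* We define $\Theta$ in (5) on one new direction per step. Put $\sigma=\sqrt{1-s^2}$. At time $t$ we maintain

- subspaces $W\subset M$ of dimensions $t+1$ and $t+2$,
- a linear isometry $\Theta:W\to M$,
- unit vectors $q\in W$ and $p\in M$,

such that
$$\Theta q=p,\qquad \Pi_Wp=-sq,\qquad x_t\in M,\qquad\langle p,x_t\rangle\ge\gamma_t.\tag{6}$$
Here $\Pi_W$ is the orthogonal projection onto $W$. It follows that $p=-sq+\sigma h$ for a unit vector $h\in M$ orthogonal to $W$.

At $t=0$, choose a unit vector $p$ with $x_0=|x_0|p$ and a unit vector $q$ with $\langle p,q\rangle=-s$. Set $W=\operatorname{span}(q)$, $M=\operatorname{span}(p,q)$ and $\Theta q=p$.

Suppose that (6) holds at time $t\le d-3$, and let $v$ be the controller's input. Choose a unit vector $f\perp M$ with $v\in M':=M\oplus\mathbb Rf$ and $\langle f,v\rangle\ge0$. The unknown matrix is applied to
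$$y=\lambda x_t+sv\in M'.$$
We extend $\Theta$ to a space $W'\ni y$, and find $p',q'$ that satisfy the first two conditions in (6) together with
$$\langle p',v+\Theta y\rangle\ge\lambda\gamma_t.\tag{7}$$

*Case $s=0$.* Here $p=h$. Set $W'=M$, $\Theta h=f$, $p'=f$ and $q'=h$. The left side of (7) is $\langle f,v\rangle+\lambda\langle p,x_t\rangle$, so (7) holds.

*Case $s\ne0$.* Choose a unit vector $r=r_1h+r_2f$ with $y\in W':=W\oplus\mathbb Rr$. Choose $\varsigma\in\{\pm1\}$ such that $|r_2+\varsigma s|=|r_2|+|s|$, and set $\Theta r=\varsigma f$. Since $f\perp\Theta W$, the extension is an isometry.

Let $(c_1,c_2)$ be a unit vector satisfying
$$c_1\sigma r_1+c_2(r_2+\varsigma s)=0.\tag{8}$$
Then $|c_2||s|\le|c_1|\sigma$, which gives $|c_1|\ge|s|$. Choose the overall sign of $(c_1,c_2)$ so that $-c_1/s\ge1$, and put
$$p'=c_1p+c_2f,\qquad q'=c_1q+\varsigma c_2r .$$
These are unit vectors and $\Theta q'=p'$. By (8),
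$$\Pi_{W'}p'=-sc_1q+(c_1\sigma r_1+c_2r_2)r=-sq'.$$
Consequently
$$\langle p',y+s\Theta y\rangle=-s\langle q',y\rangle+s\langle q',y\rangle=0.$$
Since $v+\Theta y=(y+s\Theta y-\lambda x_t)/s$, we obtain
$$\langle p',v+\Theta y\rangle=-\frac{c_1}{s}\,\lambda\langle p,x_t\rangle\ge\lambda\gamma_t,$$
which is (7).

In both cases take $w_t=\eta p'$. Then $x_{t+1}\in M'$ and $\langle p',x_{t+1}\rangle\ge\lambda\gamma_t+\eta=\gamma_{t+1}$, so (6) holds at time $t+1$.

After the last step, extend $\Theta$ by zero on $W^\perp$. No value of $\Theta$ was ever changed, so this single contraction generates the whole trajectory. ∎

**Corollary III.3 (Threshold).** Let $d\ge3$. If $\lambda<1$, then
$$V_{RSF}-\frac{\eta\lambda^{d-2}}{1-\lambda}\le V_d\le V_{RSF},\qquad V_{RSF}:=\max\Big\{\lambda|x_0|+\eta,\ \frac{\eta}{1-\lambda}\Big\}.$$
If $\lambda\ge1$, then $V_d\ge\eta\max\{d-2,\lambda^{d-3}\}$. In particular, $\sup_dV_d<\infty$ if and only if $\mathcal P$ is strongly stabilizable.

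*Proof.* We have $\max(\gamma_1,\gamma_{d-2})\le V_d\le\sup_{t\ge1}\gamma_t$, and the sequence $\gamma_t$ is monotone. ∎

The plant above depends on the controller's actions. In large dimension it can be fixed before a randomized controller draws its random bits.

**Proposition III.4 (Randomized controllers).** Fix $N$, $\varepsilon\in(0,1)$, $\mathcal P$, $\eta$ and $|x_0|$, and let $d$ be sufficiently large. For every randomized causal controller, there are a fixed pair in $\mathcal P_d$ and an admissible causal disturbance rule such that, with probability at least $1-\varepsilon$,
$$\max_{1\le t\le N}|x_t|\ge(1-\varepsilon)\max_{1\le t\le N}\gamma_t.$$

*Proof.* Let $e_0$ be a unit vector along $x_0$, and let $e_1,\dots,e_N$ be a uniformly random orthonormal frame in $e_0^\perp$. Put $p_0=e_0$ and $p_{t+1}=-sp_t+\sigma e_{t+1}$. Since $\langle p_i,p_j\rangle=(-s)^{|i-j|}$, the map $\Theta p_t=p_{t+1}$, $t<N$, is an isometry. Extend it by zero.

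Let $\Gamma=\max_{0\le t\le N}\gamma_t$. If $|x_t|>\Gamma$ at some time, we are done. If instead $|v_t|>(1+\lambda)\Gamma/(1-|s|)$, then $w_t=0$ gives $|x_{t+1}|>\Gamma$, and we are again done.

Until one of these events occurs, use
$$w_t=(1-\varepsilon/2)\eta\,p_{t+1}-\Theta(I-\Pi_t)y_t,$$
where $y_t=\lambda x_t+sv_t$ and $\Pi_t$ projects onto $\operatorname{span}(e_0,\dots,e_t)$. Then
$$x_{t+1}=v_t+\Theta\Pi_ty_t+(1-\varepsilon/2)\eta\,p_{t+1}.$$
By induction, $v_t$ and $y_t$ depend only on $e_0,\dots,e_t$ and the controller's bits. Their norms are bounded independently of $d$, so their projections onto $\operatorname{span}(e_{t+1},\dots,e_N)$ have mean square $O(1/d)$.

With probability at least $1-\varepsilon$, all these projections have norm at most $\varepsilon\eta/4$. On that event every $w_t$ is admissible, and
$$\langle p_{t+1},x_{t+1}\rangle=\sigma\langle e_{t+1},v_t\rangle+\lambda\langle p_t,x_t\rangle+(1-\varepsilon/2)\eta\ge\lambda\langle p_t,x_t\rangle+(1-\varepsilon)\eta .$$
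Thus $|x_t|\ge(1-\varepsilon)\gamma_t$. Off that event, replace any inadmissible $w_t$ by zero. Averaging over the frame gives a fixed $\Theta$. ∎

## IV. Passive-Aggressive Control Beyond Strong Stabilizability

From now on $\lambda\ge1$. The first controller uses the static gain while the state is small or points in an unfamiliar direction. On familiar directions it attempts to cancel the state. We begin by counting unfamiliar directions.

Fix $\varepsilon\in(0,1)$ and put $\mu(\varepsilon)=\varepsilon(\varepsilon^2/3)^{d^{1/3}}$. Given a matrix $Z$ of stored vectors, call $z\in\mathbb R^d$ *$\varepsilon$-novel* if
$$\min_c\ \big(|z-Zc|^2+\mu(\varepsilon)^2|c|^2\big)>\varepsilon^2.\tag{9}$$

**Lemma IV.1.** Suppose that vectors of norm at most one are appended to an initially empty $Z$ only when they are $\varepsilon$-novel. Then $Z$ has at most $d+d^{2/3}/2$ columns.

*Proof.* Write $\mu=\mu(\varepsilon)$, and consider the first $n$ columns, where $d\le n\le2d$. By (9), each augmented vector $(z_i,\mu e_i)\in\mathbb R^{d+n}$ has distance more than $\varepsilon$ from the span of its predecessors. Their Gram matrix $Z^\top Z+\mu^2I$ therefore has determinant at least $\varepsilon^{2n}$.

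This matrix has $n-d$ eigenvalues equal to $\mu^2$, and the remaining $d$ sum to at most $3d$. Hence $\varepsilon^{2n}\le3^d\mu^{2(n-d)}$, which gives $n-d\le d^{2/3}/2$. In particular, $n=2d$ is never reached. ∎

**Theorem IV.2 (Passive-aggressive bound).** If $\lambda\ge1$, there is a constant $C$, depending only on $\mathcal P$, such that
$$V_d\le(\eta+|x_0|)\,\big(\lambda\max\{1,\lambda\beta\}\big)^d\,e^{Cd^{2/3}}.$$
In particular, $\lim_{d\to\infty}V_d^{1/d}=\lambda$ whenever $\lambda\ge1$ and $\lambda\beta\le1$.

*Proof.* Define, in this order,
$$D=2\kappa\lambda,\quad\varepsilon_2=\frac{1-\beta}{16D},\quad\mu_2=\mu(\varepsilon_2),\quad\varepsilon_1=\frac{\mu_2}{(\lambda+2)\sqrt{2d}},\quad\mu_1=\mu(\varepsilon_1),$$
and set $R=\max\{|x_0|,\eta\sqrt{2d}/\mu_1\}$. Then
$$R\le(\eta+|x_0|)e^{O(d^{2/3})},\qquad \eta/R\le\varepsilon_1,\qquad d\mu_2\le1.$$

The controller keeps two lists of input-output pairs, $(Z,Y)$ for $F$ and $(Z',Y')$ for $G$. At state $x$, with successor $x^+$, it acts as follows.

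1. If $|x|\le R$, apply $v=0$.
2. If $|x|>R$ and $z=x/|x|$ is $\varepsilon_1$-novel for $Z$, apply $v=0$. Append $(z,x^+/|x|)$ to the first list.
3. Otherwise, let $c$ attain the minimum in (9) and put $y=Yc$. Form the consistent set
$$\mathcal G=\Big\{\tilde G:\ \|\tilde G-I\|\le\beta,\ \ |\tilde Gz_i'-y_i'|\le\mu_2/\sqrt{2d}\ \text{ for all }i\Big\}.$$
Choose $\bar v$ minimizing $\varphi(\bar v)=\max_{\tilde G\in\mathcal G}|y+\tilde G\bar v|$, and apply $v=|x|\bar v$. If $\bar v/D$ is $\varepsilon_2$-novel for $Z'$, append $\big(\bar v/D,\ (x^+/|x|-y)/D\big)$ to the second list.

*Accuracy of the data.* The first list has at most $2d$ entries, so $\|Y-FZ\|\le\sqrt{2d}\,\eta/R\le\mu_1$. In step 3, therefore,
$$|y-Fz|\le\lambda|z-Zc|+\mu_1|c|\le(\lambda+1)\varepsilon_1,$$
and
$$\big|x^+/|x|-y-G\bar v\big|\le(\lambda+2)\varepsilon_1=\mu_2/\sqrt{2d}.\tag{10}$$
By induction, $G\in\mathcal G$ at all times. The function $\varphi$ is continuous and coercive, so $\bar v$ exists, and
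$$|y+G\bar v|\le\varphi(\bar v)\le\varphi(-y)\le\beta|y|.\tag{11}$$
This gives $|\bar v|\le\kappa|y|\le D$, so Lemma IV.1 also applies to the second list.

*Steps that store data.* Step 2 multiplies $|x|$ by at most $\lambda+\varepsilon_1$. By (10) and (11), step 3 multiplies it by at most $\lambda\beta+2\mu_2$.

*Step 3 without storage.* In this case $\bar v/D$ is not novel. For $\tilde G\in\mathcal G$ we have $\|\tilde G-G\|\le2$ and $\|(\tilde G-G)Z'\|\le2\mu_2$. It follows that
$$|(\tilde G-G)\bar v|\le4D\varepsilon_2 .$$
Put $r=y+G\bar v$. The identity $y+\tilde G(\bar v-r)=(I-\tilde G)r+(\tilde G-G)\bar v$ and the optimality of $\bar v$ give
$$|r|\le\varphi(\bar v)\le\varphi(\bar v-r)\le\beta|r|+4D\varepsilon_2.$$
Hence $|r|\le1/4$, and (10) gives $|x^+|\le|x|/2$.

*Conclusion.* After step 1, the state has norm at most $\lambda R+\eta$. Outside the ball of radius $R$, it can grow only when a list grows. By Lemma IV.1,
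$$\sup_t|x_t|\le(\lambda R+\eta)\Big[(\lambda+\varepsilon_1)\big(\max\{1,\lambda\beta\}+2\mu_2\big)\Big]^{d+d^{2/3}/2}.$$
Since $\varepsilon_1\le\mu_2\le1/d$, this is the stated bound. Corollary III.3 supplies the matching lower bound. ∎

## V. Stabilization by Active Excitation

When $\lambda\beta$ is large, Theorem IV.2 pays for $d$ directions of $F$ and another $d$ directions of $G$. Injected excitation avoids most of the second group.

The idea is to force the system with a rotating input. The response yields a gain whose closed loop is similar to a multiple of a cyclic shift. That closed loop is unstable, but it is known, and it can be controlled in about $\sqrt d$ steps through about $\sqrt d$ input directions. Only those directions must be learned.

**Theorem V.1 (Active bound).** Let $\lambda\ge1$, $g>(1+\kappa)\lambda$ and $d\ge2$. There is a constant $C$, depending only on $\mathcal P$ and $g$, such that
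$$V_d\le(\eta+|x_0|)\,g^d\,e^{C\sqrt d\log d}.$$
The controller achieving this bound stops learning after $d+O(\sqrt d\log d)$ steps.

*Proof.* Set
$$n=\lceil\sqrt d\,\rceil,\qquad m=\lceil d/n\rceil,\qquad\tau=e^{-Ln},\qquad R=(\eta+|x_0|)/\tau .$$
Below, $C$ denotes constants that depend only on $\mathcal P$ and $g$, and not on $L$. We need finitely many conditions of the form $C^n\tau\le1/2$, and all hold once the constant $L$ is large enough. Powers of $d$ are absorbed into $C^n$.

Index the standard basis $e_t$ modulo $d$, and let $Se_t=e_{t+1}$.

*Stage 1: a known closed loop.* Apply $v_t=Rg^{t+1}e_t$. The rescaled state $\bar x_t=x_t/(Rg^t)$ satisfies
$$\bar x_{t+1}=(F/g)\bar x_t+Ge_t+\bar w_t,\qquad|\bar x_0|\le\tau,\quad|\bar w_t|\le\tau .$$
Put $\theta=\lambda/g<1/(1+\kappa)$ and $X_*=\sum_{i\ge0}(F/g)^iGS^{-i-1}$. Then
$$X_*S=(F/g)X_*+G,\qquad\|X_*\|\le\frac{1+\beta}{1-\theta}.\tag{12}$$
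Since $S$ is orthogonal, (12) gives
$$\sigma_{\min}(X_*)\ge1-\beta-\frac{\theta(1+\beta)}{1-\theta}>0 .$$
The last inequality is equivalent to $g>(1+\kappa)\lambda$.

The error $\delta_t=\bar x_t-X_*e_t$ obeys $\delta_{t+1}=(F/g)\delta_t+\bar w_t$. Hence $|\delta_t|\le C\tau$ for
$$t\ge\ell:=\lceil\log\tau/\log\theta\rceil=O(n).$$
Stop at time $\ell+d-1$, and define the measured matrix $X$ by $Xe_t=\bar x_t$ for $\ell\le t<\ell+d$. Then $\|X-X_*\|\le C\sqrt d\,\tau$, and so $\|X\|,\|X^{-1}\|\le C$.

Set
$$K=gX^{-1},\qquad H=F+GK,\qquad\hat H=gXSX^{-1}.$$
The controller knows $K$ and $\hat H$. By (12),
$$(H-\hat H)X=F(X-X_*)-g(X-X_*)S,$$
so
$$\|H-\hat H\|\le C\sqrt d\,\tau,\qquad\|H\|,\|\hat H\|\le C.\tag{13}$$
Throughout this stage, $|x_t|\le CRg^{\ell+d}$.

*Stage 2: a few known inputs.* One step now measures $Gy$ for any chosen $y$. At state $x$, put $\rho=\max\{|x|,R\}$, apply $v=Kx+\rho y$, and record
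$$\hat G(y)=(x^+-\hat Hx)/\rho .$$
By (13), $|\hat G(y)-Gy|\le C\sqrt d\,\tau$. If $|y|\le C$, the step multiplies $\rho$ by at most a constant.

For each target $\xi=Xe_{jn}$, $0\le j<m$, run the Richardson iteration
$$y_0=0,\qquad y_{i+1}=y_i+\xi-\hat G(y_i).$$
Its residuals satisfy
$$\xi-Gy_{i+1}=(I-G)(\xi-Gy_i)+G\big(\hat G(y_i)-Gy_i\big).$$
Thus $|\xi-Gy_i|\le C\beta^i+C\sqrt d\,\tau$, and in particular $|y_i|\le C$.

After $O(\log d)$ iterations per target, collect the final iterates in $U\in\mathbb R^{d\times m}$ and their measured responses in $Y$. With $E=[e_0,e_n,\dots,e_{(m-1)n}]$, we obtain
$$\|GU-Y\|\le Cd\tau,\qquad\|X^{-1}Y-E\|\le\frac1{2\sqrt n}.\tag{14}$$
This stage takes $O(\sqrt d\log d)$ steps, so it multiplies the bound on the state by $e^{O(\sqrt d\log d)}$.

*Stage 3: multi-step cancellation.* The matrix $[E,SE,\dots,S^{n-1}E]$ contains every standard basis vector as a column. Its $d$-th singular value is therefore at least one. By (14), replacing $E$ with $X^{-1}Y$ changes this matrix by at most $1/2$ in norm. The resulting matrix has a right inverse of norm at most two.

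Since $\hat H^iY=g^iXS^iX^{-1}Y$, for every $x$ the controller can compute $c_0,\dots,c_{n-1}\in\mathbb R^m$ with
$$\hat H^nx+\sum_{i=0}^{n-1}\hat H^{\,n-1-i}Yc_i=0,\qquad|c_i|\le Cg^n|x| .$$

Divide the remaining time into epochs of $n$ steps. In an epoch starting at $x^{(0)}=x$, apply $v=Kx^{(i)}+Uc_i$ at its $i$-th state $x^{(i)}$. The model trajectory
$$\hat x^{(0)}=x,\qquad\hat x^{(i+1)}=\hat H\hat x^{(i)}+Yc_i$$
ends at zero and has norm at most $C^n|x|$. The error $\zeta_i=x^{(i)}-\hat x^{(i)}$ satisfies
$$\zeta_{i+1}=H\zeta_i+(H-\hat H)\hat x^{(i)}+(GU-Y)c_i+w^{(i)}.$$
By (13) and (14), $|\zeta_i|\le C^n(\tau|x|+\eta)$ for $i\le n$. For large $L$, each epoch therefore satisfies
$$|x^{(n)}|\le\tfrac12|x|+C^n\eta,\qquad\max_{i\le n}|x^{(i)}|\le C^n(|x|+\eta).$$
Stage 3 thus multiplies the bound on the state by at most $e^{O(\sqrt d)}$, uniformly in time. Combining the three stages proves the theorem. ∎

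Corollary III.3, Theorem IV.2 and Theorem V.1, with $g\downarrow(1+\kappa)\lambda$, prove (1).

## VI. Examples

**Two norm balls.** For the set (3), the box formula of [1] gives
$$\lambda=\Delta_a+|a_0|\Delta_b/b_0,\qquad\beta=\Delta_b/b_0 .$$
Take $a_0=4$ and $\Delta_b/b_0=1/5$. A bound independent of the dimension exists exactly when $\Delta_a<1/5$. For $1/5\le\Delta_a\le21/5$, the value is $(\Delta_a+4/5)^{d+o(d)}$.

The set simulated in [1] is $|a|\le3$, $0.1\le b\le3$. It has $\lambda=3$ and $\beta=29/31$, so the base of the exponential lies between $3$ and $8.42$.

**One dimension versus many.** Let $\mathcal P=[-\Delta,\Delta]\times[1-\beta,1+\beta]$ with $\Delta\ge1$ and $0<\beta<1$, so that $\lambda=\Delta$. Take $d=1$, $x_0\ne0$ and $w=0$. Write $u_0=kx_0$, and put
$$r=k+\tfrac\Delta2\operatorname{sgn}k,\qquad h=\min\Big\{\beta,\frac{\Delta}{2|k|}\Big\},$$
with $\operatorname{sgn}0=1$, and $h=\beta$ if $k=0$.

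The two plants $(r-kb,b)$ with $b=1\pm h$ lie in $\mathcal P$, and both give $x_1=rx_0$. They then give $x_2=rx_1+b(u_1-kx_1)$. Whatever $u_1$ is, one of them has
$$|x_2|\ge hr^2|x_0|\ge\beta\Delta^2|x_0|/4 .$$
Two steps of growth, as in the bound of [1], are therefore unavoidable in dimension one. For the same set, (1) gives
$$\Delta^{d-o(d)}\le V_d\le\Big(\frac{2\Delta}{1-\beta}\Big)^{d+o(d)}.$$

## VII. Conclusions and Future Work

For fully actuated systems with spectral-norm uncertainty of the form in Definition II.1, the scalar stability margin controls the cost of adaptation. It gives the exact minimax value for $d-2$ steps and the exact threshold for a bound independent of the dimension. It also gives the exact exponential rate when $\lambda\ge1$ and $\lambda\beta\le1$. For a fixed relative gain uncertainty, active excitation keeps the cost per dimension proportional to $\lambda$, however large $\lambda$ is.

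We have not determined the exact base when $\lambda\beta>1$, and we do not know whether it can exceed $\lambda$. For randomized controllers we have established the threshold, against causal disturbances, but not the growth rate. Underactuated systems, and uncertainty centered at matrices that are not multiples of the identity, also remain open.

## References

[1] D. Ho, N. Matni and J. C. Doyle, "Passive-aggressive learning and control," arXiv:1812.10910, 2018.

[2] D. Ho, "Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty," arXiv:2608.13651, 2026.

[3] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," *Conference on Learning Theory*, 2021.

[4] X. Chen, U. Ghai, E. Hazan and A. Megretski, "Robust online control with model misspecification," arXiv:2107.07732, 2021.

[5] S. Talebi, S. Alemzadeh, N. Rahimi and M. Mesbahi, "On regularizability and its application to online control of unstable LTI systems," arXiv:2006.00125, 2020.

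[6] D. Ho, H. M. Le, J. C. Doyle and Y. Yue, "Online robust control of nonlinear systems with large uncertainty," *AISTATS*, 2021.

[7] K. Poolla and T. Ting, "Nonlinear time-varying controllers for robust stabilization," *IEEE Transactions on Automatic Control*, vol. 32, 1987.

[8] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *Journal of Complexity*, vol. 8, 1992.

[9] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, 2020.

[10] A. L. Strehl and M. L. Littman, "Online linear regression and its application to model-based reinforcement learning," *Advances in Neural Information Processing Systems*, 2007.

[11] H. J. van Waarde, J. Eising, H. L. Trentelman and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Transactions on Automatic Control*, vol. 65, 2020.
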